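\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof that Ridge Biases Gradient Flow\\ in Feature-Learning Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the kernel regime, gradient flow and vanishing anchored ridge select the same interpolator. The main theorem of Whittle et al.\ says that they disagree once the network learns features. Its proof draws on normally hyperbolic invariant manifolds, and then asserts that a certain integral is generically non-zero. We give a short, complete proof that uses no invariant manifold theory. Agreement forces one smooth function of the initialisation to vanish, and curvature of the flow manifold prevents it from vanishing to infinite order. This confines agreement to countably many hypersurfaces. The exceptional set is absent from the printed theorem, but we show that the theorem is false without it. For analytic networks whose last hidden layer has trained biases and is wider than the training set, the curvature hypothesis can be dropped. Our single lemma also yields the companion theorem that geodesic ridge is unbiased.
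\end{abstract}

\section{Introduction}

An overparametrised network can fit its training set in a continuum of ways, and training must choose among them. In the kernel regime~\cite{jacot} the choice is simple. Gradient flow stays in an affine plane orthogonal to the interpolating set, and ends at the interpolator nearest to the initialisation $\theta_0$. The \emph{anchored ridge} penalty $\lambda\norm{\theta-\theta_0}^2$ selects the same point as $\lambda\downarrow0$.

In the feature-learning regime~\cite{yang}, that plane gives way to a curved \emph{flow manifold}. Whittle et al.~\cite[Theorem~3.1]{whittle} state that the two selections then differ. They identify the ridge limit by a selection principle, construct the flow manifold by the stable manifold theorem for normally hyperbolic sets, and decompose its pullback metric. The decisive step is that the displacement $\theta^\star-\theta_0$ ``generically'' has a component tangent to the interpolating set. This step is asserted, and the equivalence offered in its support is false (Example~\ref{ex:polar}).

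We regard that component as a function $b$ of the initialisation. All points of a flow manifold have the same limit, so on this manifold $b$ is just the displacement from a fixed plane. If the manifold curves, then $b$ has a non-zero derivative of some order. By the implicit function theorem, zeros of this kind are rare. The only dynamical input is that the limit depends smoothly on the initialisation, which follows by applying the usual convergence estimate to the variational equation.

The statement needs some care. As printed in~\cite{whittle}, it has no exceptional set and no formal definition of feature learning, and \emph{read as a claim about every initialisation it is false}. We prove the generic claim made in the text and proof of~\cite{whittle}. As in Section~3.2 there, feature learning means that the flow manifold curves.

\paragraph{Contributions.}
\begin{itemize}[nosep]
\item \textbf{An elementary proof that ridge biases gradient flow.} The whole proof of Theorem~\ref{thm:main} is Lemma~\ref{lem:limit} and the three steps of Appendix~\ref{app:main}. It assumes less than uniform Jacobian conditioning, and it covers every stationary point at every ridge strength.
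\item \textbf{The qualifications are necessary.} Three explicit examples show that the stronger readings of the printed theorem fail (Appendix~\ref{app:examples}).
\item \textbf{Two consequences.} We remove the curvature hypothesis for standard analytic architectures (Corollary~\ref{cor:networks}), and recover the characterisation of geodesic ridge in~\cite[Theorem~4.2]{whittle} (Theorem~\ref{thm:geodesic}). The main proof uses neither.
\end{itemize}

\section{Problem Setting}

Let $g:\R^m\to\R^n$ be the smooth ($C^\infty$) map sending parameters to training outputs, $g(\theta)_i=f(X_i;\theta)$. Write $J=Dg$ and $K=JJ^\top$. For targets $Y$, the loss is $\Loss(\theta)=\norm{g(\theta)-Y}^2$ and the interpolating set is $\Theta^\star=g^{-1}(Y)$. We write $\phi_t$ for the gradient flow
\[
\dot\theta=-2J(\theta)^\top\bigl(g(\theta)-Y\bigr).
\]
Throughout, ``analytic'' means real-analytic, and $D_\xi$ is the derivative in direction $\xi$.

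\begin{assumption}[Regular limit]\label{ass}
The trajectory $\phi_t(\theta_0)$ converges to a point $\theta^\star\in\Theta^\star$ at which $J$ has rank $n$.
\end{assumption}

This follows from Assumption~2.1 of~\cite{whittle}, which places the singular values of $J$ in $[c,C]\subset(0,\infty)$ on an open set $U$ containing $\Theta^\star$ and the trajectory. Indeed, the residual then decays like $e^{-2c^2t}$ and the speed is at most $2C$ times its norm, so the trajectory converges to a point of $\Theta^\star\subset U$.

Let $\B$ be the set of initialisations satisfying Assumption~\ref{ass}, and let $\pi:\B\to\Theta^\star$ be the limit map, $\pi(\theta_0)=\theta^\star$.

\section{Curvature Forces Ridge to Bias Gradient Flow}

\subsection{Parameter-space geometry}

Where $J$ has rank $n$, let $Q=I-J^\top K^{-1}J$ be the orthogonal projector onto $\ker J$. Its kernel is the feature span $\im J^\top$.

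\begin{definition}[Flow manifold and bias]
For $\theta_0,\theta\in\B$, set
\[
\M(\theta_0)=\pi^{-1}(\theta^\star),\qquad
b(\theta)=Q\bigl(\pi(\theta)\bigr)\bigl(\theta-\pi(\theta)\bigr).
\]
\end{definition}

The set $\M(\theta_0)$ is connected, because each of its points is joined to $\theta^\star$ by its own trajectory. It coincides with the gauge-fixed flow manifold of~\cite{whittle} (Appendix~\ref{app:geodesic}). In the kernel regime it is the plane $\theta^\star+\im J(\theta^\star)^\top$. Feature learning is departure from this picture.

\begin{definition}[Feature-learning regime]\label{def:fl}
An initialisation $\theta_0\in\B$ is \emph{feature-learning} if either
\begin{enumerate}[label=(\roman*),nosep]
\item $g$ is analytic and $\M(\theta_0)\not\subset\theta^\star+\im J(\theta^\star)^\top$; or
\item some smooth curve $\gamma$ in $\M(\theta_0)$ with $\gamma(0)=\theta_0$ has $\gamma^{(\ell)}(0)\notin\im J(\theta^\star)^\top$ for some $\ell\ge1$.
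\end{enumerate}
\end{definition}

For analytic activations such as tanh, GELU and SiLU, it is thus enough that the flow manifold curves anywhere at all. For merely smooth models, (ii) asks that the curving be visible at $\theta_0$, to any finite order. This holds if the flow manifold has non-zero second fundamental form at $\theta_0$, or if its tangent spaces at $\theta_0$ and $\theta^\star$ differ. It also holds if the initial gradient lies outside the final feature span.

\subsection{The bias of anchored ridge}

\begin{theorem}[Ridge biases gradient flow]\label{thm:main}
There is a countable union $Z\subset\R^m$ of smooth hypersurfaces, depending only on $g$ and $Y$, with the following property. For every feature-learning $\theta_0\in\B\setminus Z$ there is $\delta>0$ such that, for every $\lambda>0$, every stationary point $\theta_\lambda$ of
\[
\Loss(\theta)+\lambda\norm{\theta-\theta_0}^2
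\]
satisfies $\norm{\theta_\lambda-\theta^\star}\ge\delta$. In particular, for any choice of global minimisers,
\[
\lim_{\lambda\downarrow0}\theta_\lambda\neq\theta^\star
\]
whenever the limit exists, and the same holds for every subsequential limit.
\end{theorem}

The set $Z$ has Lebesgue measure zero, so an initialisation drawn from any density avoids it almost surely. The proof is in Appendix~\ref{app:main}.

No qualification can simply be omitted, even under the assumption of~\cite{whittle}. A changing Jacobian is no substitute for curvature (Example~\ref{ex:polar}). The set $Z$ cannot be taken empty (Example~\ref{ex:exception}). Analyticity cannot be deleted from (i) (Example~\ref{ex:smooth}). For the usual architectures, however, curvature need not be assumed.

\begin{corollary}[Wide analytic networks]\label{cor:networks}
Suppose that $\theta=(a,\beta,w)$ and
\[
f(x;\theta)=h_0(x;w)+\sum_{j=1}^k a_j\,\sigma\bigl(h_j(x;w)+\beta_j\bigr),\qquad k>n,
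\]
where $\sigma:\R\to\R$ is analytic and non-constant, and each $h_j$ is analytic in $w$. Then for every $\theta_0\in\B\setminus Z$ we have $b(\theta_0)\ne0$, and the conclusion of Theorem~\ref{thm:main} holds.
\end{corollary}

The $h_j$ may be networks of any depth. Layerwise multipliers, such as those of $\mu$P, can be absorbed into $\sigma$ and the $h_j$.

\section{Geodesic Ridge Is Unbiased}

The remedy proposed in~\cite{whittle} represents each output vector near $Y$ by a point of the flow manifold. Lemma~\ref{lem:limit} supplies these representatives as well. We show in Appendix~\ref{app:geodesic} that, for some open $V\ni\theta^\star$, the map $g$ sends $\M(\theta_0)\cap V$ bijectively onto an open set $C_0\ni Y$, with smooth inverse $s$. Fix any such $V$.

\begin{definition}[Geodesic ridge~\cite{whittle}]
For $c\in C_0$, let $E(c)$ be the infimum of $\int_0^1\norm{\dot\gamma}^2dt$ over \emph{horizontal} paths from $\theta_0$ to $s(c)$, meaning paths with $\dot\gamma=J(\gamma)^\top u$ for some $u\in L^2$. Let $d_{\rm fibre}$ denote path distance within a level set of $g$. \emph{Geodesic ridge} is
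\[
R(\theta)=E\bigl(g(\theta)\bigr)+d_{\rm fibre}\bigl(\theta,s(g(\theta))\bigr)^2
\]
when $g(\theta)\in C_0$, and $R(\theta)=+\infty$ otherwise.
\end{definition}

\begin{theorem}[Characterisation of geodesic ridge]\label{thm:geodesic}
For every $\theta_0\in\B$:
\begin{enumerate}[label=(\alph*),nosep]
\item for each $c\in C_0$, the point $s(c)$ is the unique minimiser of $R$ on $g^{-1}(c)$;
\item whenever $\theta=\phi_t(\theta_0)$ lies in $V$, we have $\theta=s(g(\theta))$ and $R(\theta)=E(g(\theta))$;
\item if $\theta_\lambda$ minimises $\Loss+\lambda R$, exactly or to within $o(\lambda)$, then $\theta_\lambda\to\theta^\star$ as $\lambda\downarrow0$.
\end{enumerate}
\end{theorem}

\section{Conclusion and Limitations}

Anchored ridge can agree with gradient flow only where a flow manifold meets its own tangent plane at $\theta^\star$. Curvature makes such points rare, and elementary calculus suffices to prove it. The result is qualitative and concerns finite width. We give no lower bound on $\delta$ that is uniform in the width, so Corollary~\ref{cor:networks} does not distinguish between scalings. Like~\cite{whittle}, we rely on a non-degeneracy assumption on training, which we do not verify for particular networks.

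\appendix

\section{Extended Related Work}

\paragraph{Ridge and implicit bias.}
The bias theorem, its geometric picture and its reduction to $\theta^\star-\theta_0\notin\im J(\theta^\star)^\top$ are due to Whittle et al.~\cite{whittle}. Our proofs of Theorem~\ref{thm:geodesic}(a,b) also follow theirs. Boursier et al.~\cite{boursier} analyse the slow drift along $\Theta^\star$ caused by small weight decay. Departures from Euclidean norm minimisation were known earlier for diagonal linear networks~\cite{woodworth} and small ReLU networks~\cite{vardi}.

\paragraph{Displacement and the feature span.}
The closest rigorous result we know is that of Tansley and Cartis~\cite[Theorem~3.1]{tansley}. For a class of analytic two-layer networks of width above $2n$, they prove that the displacement almost surely leaves the current feature span at short times, and they give an extension to deeper networks. At convergence their evidence is numerical. Corollary~\ref{cor:networks} proves non-vanishing at convergence, under Assumption~\ref{ass}.

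\paragraph{Tools.}
Smoothness of the limit map goes back to Falconer~\cite{falconer}, whose proof uses invariant manifold theory. It is applied to gradient flow in~\cite{lwa,bcr}. Li et al.~\cite{lwa} also record the identity $D\pi=Q$ on $\Theta^\star$, and make second-order calculations akin to the one in Appendix~\ref{app:networks}. Our direct proof carries the textbook induction for smooth dependence on initial conditions~\cite{arnold} over to infinite time. Covering the finite-order zeros of a function by hypersurfaces is a classical device; see Mityagin~\cite{mityagin}.

\section{Extended Results}\label{app:examples}

Suppose that $\theta_0$ has a unique nearest interpolator $\bar\theta$. Comparison with $\bar\theta$ shows that global ridge minimisers satisfy $\norm{\theta_\lambda-\theta_0}\le\norm{\bar\theta-\theta_0}$ and $\Loss(\theta_\lambda)\le\lambda\norm{\bar\theta-\theta_0}^2$. By compactness, $\theta_\lambda\to\bar\theta$. In each example below $\bar\theta=\theta^\star$, so ridge is unbiased.

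\begin{example}[Moving features do not suffice]\label{ex:polar}
For $W\in\R^{k\times d}$ with $k\ge d$, let $g(W)=W^\top W$, valued in the symmetric matrices with the Frobenius norm, and let $Y=I$. For $d=1$ this is the width-$k$ network $\sum_j(W_jx)^2$ on the datum $(1,1)$. Here $J(W)^\top S=2WS$ for symmetric $S$.

Write any full-rank initialisation as $W_0=OP$, with $O^\top O=I$ and $P\succ0$. The flow is $OP(t)$, where $\dot P=-4P(P^2-I)$, so each singular value tends monotonically to $1$ and the limit is $O$. The assumption of~\cite{whittle} holds with $U$ the set of matrices whose singular values lie in a suitable interval. The polar factor $O$ is also the unique nearest interpolator~\cite{fan}. To see this, let $(p_i,e_i)$ be orthonormal eigenpairs of $P$, and note that for $O'\in\Theta^\star$,
\[
\norm{W_0-O'}^2=\norm{P}^2+d-2\sum\nolimits_i p_i\langle Oe_i,O'e_i\rangle .
\]
Ridge is therefore unbiased for almost every initialisation, although $J$ and $K$ change during training.

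If $P$ is not scalar, even the feature span $\{OPS\}$ differs from its final value $\{OS\}$. The latter is the tangent space of the flat flow manifold $\{OP':P'\succ0\}$. Thus the metric-gap operator $N$ of~\cite{whittle} is non-zero while $\theta^\star-\theta_0\in\im J(\theta^\star)^\top$, contrary to the equivalence asserted in their proof.
\end{example}

The next two examples have $\theta=(x,y)$, $n=1$ and $Y=0$. Unused coordinates can be appended to make $m$ large.

\begin{example}[The exceptional set is needed]\label{ex:exception}
Put $q(y)=(1-\cos y)/2$, $\kappa=q'/(1+q'^2)$ and
\[
g(x,y)=y+\kappa(y)\sin\bigl(x-q(y)\bigr).
\]
Then $|g_x|\le\frac12$, $\frac14\le g_y\le\frac74$ and $g(x,0)=0$. So $\Theta^\star$ is the $x$-axis, and the assumption of~\cite{whittle} holds with $U=\R^2$. On the curve $x=q(y)$, the gradient $\nabla g=(q',1)/(1+q'^2)$ is tangent to the curve. The flow from $\theta_0=(0,2\pi)$ follows it to $(0,0)$, the nearest interpolator. Yet $q''(2\pi)\neq0$, so $\theta_0$ satisfies both conditions of Definition~\ref{def:fl}.
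\end{example}

\begin{example}[For smooth models, distant curvature does not suffice]\label{ex:smooth}
Let $q\ne0$ be smooth and supported in $[1,2]$. Let $g(x,y)$ be the value at time $x$ of the solution of $\dot z=q'(z)$ with $z(0)=y$. Then $g_y>0$ and $g_x=q'(y)g_y$, while $g=y$ for $y\notin[1,2]$. From any $(x_0,y_0)$ with $y_0>2$, gradient flow follows the curved path $x=x_0+q(y)$ to the nearest interpolator $(x_0,0)$. These initialisations form an open set. For $U$, take the strip $|y|<1$ together with a bounded neighbourhood of the trajectory.
\end{example}

\section{Preliminary Lemma}

We use the standard fact that the finite-time flow of a smooth, analytic or holomorphic vector field has the same regularity as the field.

\begin{lemma}[Regularity of the limit map]\label{lem:limit}
The set $\B$ is open and $\pi$ is smooth. If $g$ is analytic, so is $\pi$. At each $p\in\Theta^\star\cap\B$ we have $D\pi(p)=Q(p)$.
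\end{lemma}

\begin{proof}
Call a smooth vector field $v$ \emph{damped at $p$} if, near $p$,
\begin{equation}\label{eq:damped}
v=Ar,\qquad (Dr)\,v=-Sr,
\end{equation}
for a smooth vector function $r$ with $r(p)=0$ and smooth matrix functions $A,S$ with $S(p)$ symmetric positive definite. Gradient flow is damped at every interpolator where $J$ has rank $n$: take $r=g-Y$, $A=-2J^\top$ and $S=2K$. We also write $\phi_t$ and $\pi$ for the flow and limit map of a general damped field.

\emph{Convergence.} On a small closed ball of radius $\rho$ about $p$, we have $\norm{A}\le\Lambda$ and $u^\top Su\ge\mu\norm{u}^2$ for all $u$, with $\mu>0$. While the trajectory from $x$ stays in this ball, \eqref{eq:damped} gives
\[
\norm{r(\phi_t(x))}\le e^{-\mu t}\norm{r(x)},\qquad
\norm{\partial_t\phi_t(x)}\le\Lambda e^{-\mu t}\norm{r(x)} .
\]
On the neighbourhood of $p$ where $\norm{x-p}+(\Lambda/\mu)\norm{r(x)}<\rho$, trajectories therefore never leave the ball, and they converge uniformly to zeros of $r$.

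\emph{Derivatives.} The field $(x,\xi)\mapsto(v,D_\xi v)$ has flow $(\phi_t(x),D\phi_t(x)\xi)$, and it is damped at $(p,0)$. Indeed, differentiating \eqref{eq:damped} in direction $\xi$ shows that it satisfies \eqref{eq:damped} with
\[
\tilde r=\begin{pmatrix}r\\ D_\xi r\end{pmatrix},\qquad
\tilde A=\begin{pmatrix}A&0\\ D_\xi A&A\end{pmatrix},\qquad
\tilde S=\begin{pmatrix}S&0\\ D_\xi S&S\end{pmatrix},
\]
and the terms $D_\xi r$ and $D_\xi S$ vanish at $\xi=0$.

We now show by induction on $\ell$ that the limit map of every damped field is $C^\ell$ near its base point. Uniform convergence gives the case $\ell=0$. For the inductive step, apply the hypothesis to the field above, and take $\xi$ to be a small multiple of each basis vector. Then $D\phi_t$ converges uniformly near $p$ to a $C^\ell$ function. That function is $D\pi$, so $\pi$ is $C^{\ell+1}$. For gradient flow, this also gives $D\pi(p)=\lim_{t\to\infty} e^{-2tJ(p)^\top J(p)}=Q(p)$.

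\emph{Analyticity.} If $g$ is analytic, extend $v,r,A,S$ holomorphically near $p$. The field is still damped at $p$ as a field on $\mathbb C^m=\R^{2m}$. Near $p$, the map $\pi$ is then a uniform limit of holomorphic maps, and so is holomorphic.

\emph{The whole of $\B$.} Let $\theta_0\in\B$ and $p=\pi(\theta_0)$. For large $T$, the map $\phi_T$ sends a neighbourhood of $\theta_0$ into any prescribed neighbourhood of $p$. Since $K\succ0$ on the ball above, $\B$ is open. The identity $\pi=\pi\circ\phi_T$ transfers each degree of regularity from $p$ to $\theta_0$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main} (ridge biases gradient flow)}\label{app:main}

\begin{proof}
By Lemma~\ref{lem:limit}, $b$ is smooth on the open set $\B$, and analytic if $g$ is. Define
\[
Z=\bigcup_{\alpha,\,i}\bigl\{\theta\in\B:\ \partial^\alpha b_i(\theta)=0,\ \nabla\partial^\alpha b_i(\theta)\ne0\bigr\},
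\]
where $\alpha$ ranges over all multi-indices, including zero. By the implicit function theorem, each set in the union is a smooth hypersurface or is empty.

\emph{Step 1: if $b(\theta_0)\neq0$, the conclusion holds.} The function $\theta\mapsto Q(\theta)(\theta_0-\theta)$ is continuous near $\theta^\star$ and equals $b(\theta_0)$ there. It is therefore defined and non-zero on some ball of radius $\delta$ about $\theta^\star$. A stationary point satisfies
\[
\lambda(\theta_0-\theta_\lambda)=J(\theta_\lambda)^\top\bigl(g(\theta_\lambda)-Y\bigr).
\]
Since $QJ^\top=0$, it cannot lie in this ball.

\emph{Step 2: if $b(\theta_0)=0$ and $\theta_0\notin Z$, all derivatives of $b$ vanish at $\theta_0$.} Otherwise, take a non-zero one of least order and write it as $\partial_j\partial^\alpha b_i(\theta_0)$. Then $\partial^\alpha b_i(\theta_0)=0$, so $\theta_0\in Z$.

\emph{Step 3: if $b$ and all its derivatives vanish at $\theta_0$, then $\theta_0$ is not feature-learning.} For $\theta\in\M(\theta_0)$ we have
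\[
b(\theta)=Q(\theta^\star)(\theta-\theta^\star).
\]
If $g$ is analytic, the identity theorem makes $b$ vanish on the component of $\B$ containing $\theta_0$. This component contains the connected set $\M(\theta_0)$, so (i) fails. For any smooth curve $\gamma$ in $\M(\theta_0)$ with $\gamma(0)=\theta_0$ and any $\ell\ge1$, the chain rule gives $Q(\theta^\star)\gamma^{(\ell)}(0)=(b\circ\gamma)^{(\ell)}(0)=0$, so (ii) fails.

By Steps 2 and 3, every feature-learning $\theta_0\notin Z$ has $b(\theta_0)\neq0$. Step 1 completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:networks} (wide analytic networks)}\label{app:networks}

\begin{proof}
By Steps 1 and 2 and the identity theorem, it suffices to show that $b$ cannot vanish identically on a component $\Omega$ of $\B$. Suppose that it does. The component contains the limits of its trajectories, so $\Theta^\star\cap\Omega$ is a non-empty manifold, with tangent spaces $\ker J$.

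\emph{The Frobenius norm of $J$ is locally constant on $\Theta^\star\cap\Omega$.} Differentiating $b(\phi_t(\theta))=0$ at $t=0$ gives $Q(\pi(\theta))\nabla\Loss(\theta)=0$ on $\Omega$. Fix $p\in\Theta^\star\cap\Omega$, and evaluate $J$, $K$ and $D_\xi J$ at $p$ unless indicated otherwise. Take $\xi\in\ker J$, $u\in\R^n$ and $\theta=p+\varepsilon J^\top u$.

Since $D\pi(p)=Q(p)$, we have $\pi(\theta)=p+O(\varepsilon^2)$. Also $\nabla\Loss(\theta)=O(\varepsilon)$, so $Q(p)\nabla\Loss(\theta)=O(\varepsilon^3)$. By symmetry of second derivatives,
\[
O(\varepsilon^3)=\langle\xi,\nabla\Loss(\theta)\rangle
=2\langle J(\theta)\xi,\,g(\theta)-Y\rangle
=2\varepsilon^2\bigl\langle(D_\xi J)J^\top u,\,Ku\bigr\rangle+O(\varepsilon^3).
\]
As $u$ is arbitrary, $K(D_\xi J)J^\top$ is antisymmetric. Its product with the symmetric matrix $K^{-1}$ therefore has trace zero. This says that $D_\xi\norm{J}_F^2=0$, as required.

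\emph{Removing dead neurons.} Call neuron $j$ \emph{dead} if $\sigma'(h_j(X_i;w)+\beta_j)=0$ for all $i$. The vector that raises the bias of every dead neuron at unit speed lies in $\ker J$, so it is the initial velocity of a curve in $\Theta^\star\cap\Omega$. Along this curve, the pre-activations of these neurons have initial derivative $1$. The zeros of $\sigma'$ are isolated, and live neurons stay live nearby. After moving $p$ slightly along the curve, we may thus assume that no neuron is dead.

\emph{Moving the readout.} Since $k>n$, there is $z\ne0$ with $\sum_jz_j\sigma(h_j(X_i;w)+\beta_j)=0$ for all $i$. The line $(a+\tau z,\beta,w)$ through $p$ lies in $\Theta^\star$, and along it the Jacobian has the form $J+\tau J_1$. Its Frobenius norm is constant for small $\tau$, so $J_1=0$. But the $(i,\beta_j)$ entry of $J_1$ is $z_j\sigma'(h_j(X_i;w)+\beta_j)$. Any neuron with $z_j\neq0$ is therefore dead, a contradiction.
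\end{proof}

\subsection{Proof of Theorem~\ref{thm:geodesic} (geodesic ridge)}\label{app:geodesic}

\begin{proof}
\emph{Horizontal paths.} Let $\theta\in\M(\theta_0)$. Follow the trajectory from $\theta_0$ to $\theta^\star$, and then the trajectory of $\theta$ backwards. This path has finite length, by the convergence estimate in Lemma~\ref{lem:limit}. At unit speed it is horizontal with control $\pm r/\norm{J^\top r}$, where $r=g-Y$. The control is bounded, because a non-constant trajectory never has zero velocity and $J(\theta^\star)$ has rank $n$.

Thus every point of $\M(\theta_0)$ is reachable from $\theta_0$ with finite energy. In particular, intersecting $\M(\theta_0)$ with the reachable set and taking a connected component, as is done in~\cite{whittle}, changes nothing.

\emph{Representatives.} Define $F:\B\to\ker J(\theta^\star)\times\R^n$ by
\[
F(\theta)=\bigl(F_1(\theta),g(\theta)\bigr),\qquad F_1(\theta)=Q(\theta^\star)\bigl(\pi(\theta)-\theta^\star\bigr).
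\]
Its derivative at $\theta^\star$ is the invertible map $(Q(\theta^\star),J(\theta^\star))$. So $F$ is a diffeomorphism on an open set $V'\ni\theta^\star$. Put $V=V'\cap\pi^{-1}(V')$. For $\theta\in V$ we have $F(\pi(\theta))=(F_1(\theta),Y)$, so injectivity shows that $F_1(\theta)=0$ exactly when $\pi(\theta)=\theta^\star$. We may therefore take $C_0=\{c:(0,c)\in F(V)\}$ and $s(c)=(F|_V)^{-1}(0,c)$. By the previous paragraph, $E$ is finite on $C_0$.

\emph{Parts (a) and (b).} On $g^{-1}(c)$ we have $R(\theta)\ge E(c)+\norm{\theta-s(c)}^2$ and $R(s(c))=E(c)$. This gives (a). The trajectory lies in $\M(\theta_0)$, which gives (b).

\emph{Part (c).} Let $c_\lambda=g(\theta_\lambda)$, which lies in $C_0$ because the objective is finite at $\theta_\lambda$. Comparison with $\theta^\star$ gives $\norm{c_\lambda-Y}^2\le\lambda E(Y)+o(\lambda)$. Comparison with $s(c_\lambda)$ gives $\lambda\norm{\theta_\lambda-s(c_\lambda)}^2\le o(\lambda)$. Hence $\theta_\lambda\to s(Y)=\theta^\star$.
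\end{proof}

\end{document}
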